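# Entropic versions of the Marcus–Lopes inequalities and of Milman's question

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the entropic Bergström and Bonnesen inequalities of Fradelizi, Gavalakis and Rapaport extend to the entropic intrinsic volumes $V_{k,p}(X)=\big(\int e^{p\,h(P_EX)}dE\big)^{2/p}$, where $E$ ranges over the $k$-dimensional subspaces of $\mathbb R^n$. For independent random vectors with finite entropy and variance, and $1\le k\le n-1$, we prove that $V_{k,p}^{1/k}$ is superadditive when $p\le 2/\min(k,n-k)$. This range is optimal if the average is taken over coordinate subspaces. For $2\le k\le n-1$, the ratio $V_{k,p}/V_{k-1,p}$, which corresponds to a question of Milman, is superadditive only in the limiting case $p=0$. For every other $p$, a Kakeya-type construction shows that it is not even monotone up to a constant. When $p\ge-1$ and $p\neq0$, the worst loss lies between two powers of the logarithm of Fisher information times variance. For coordinate subspaces and $p=2$, monotonicity already fails for a log-concave vector and Gaussian noise.

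## 1 Introduction

Many inequalities for determinants have one counterpart for volumes and another for entropies [3]. We are interested in the following pair. Let $\Delta_k(A)$ be the sum of the principal minors of order $k$ of a matrix $A$, with $\Delta_0=1$.

**Theorem 1** (Marcus and Lopes [11], in matrix form). *For positive definite $n\times n$ matrices $A,B$ and $1\le k\le n$,*
$$\Delta_k(A+B)^{1/k}\ge \Delta_k(A)^{1/k}+\Delta_k(B)^{1/k},\qquad \frac{\Delta_k(A+B)}{\Delta_{k-1}(A+B)}\ge\frac{\Delta_k(A)}{\Delta_{k-1}(A)}+\frac{\Delta_k(B)}{\Delta_{k-1}(B)}.$$

For $k=n$, the second inequality follows from Bergström's inequality [1]. The first remains true for convex bodies, with intrinsic volumes in place of $\Delta_k$. V. Milman asked whether the second does too. Fradelizi, Giannopoulos and Meyer [6] showed that it does exactly for $k=1,2$.

Fradelizi, Gavalakis and Rapaport recently proved the following entropic form of the inequalities of Bergström and Ky Fan. For subspaces $F\subset E$, write $h(P_EX|P_FX)=h(P_EX)-h(P_FX)$.

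**Theorem 2** [5, Theorem 6 and Remark 7]. *If $X,Y$ are independent, $F\subset E$ and $j=\dim E-\dim F\ge1$, then*
$$e^{\frac2j h(P_E(X+Y)|P_F(X+Y))}\ge e^{\frac2j h(P_EX|P_FX)}+e^{\frac2j h(P_EY|P_FY)}.$$

The case $F=\{0\}$ is the entropy power inequality (EPI). The authors of [5] compare their theorem with the case $k=n$ of Milman's question, and point out that it holds although its volume analogue fails. It is then natural to ask whether entropy satisfies all of Theorem 1.

**Definition 3.** Let $\sigma_k$ be the Haar probability measure on the Grassmannian $G_{n,k}$. For $p\neq0$, set
$$V_{k,p}(X)=\Big(\int e^{p\,h(P_EX)}\,d\sigma_k(E)\Big)^{2/p},\qquad V_{k,0}(X)=\exp\int 2h(P_EX)\,d\sigma_k(E).$$
Put $V_{0,p}=1$ and $R_{k,p}=V_{k,p}/V_{k-1,p}$. We write $V^c_{k,p}$ and $R^c_{k,p}$ when $\sigma_k$ is replaced by the uniform measure on coordinate subspaces.

For a Gaussian vector with covariance $A$, both $V_{k,2}$ and $V^c_{k,2}$ equal $(2\pi e)^k\binom nk^{-1}\Delta_k(A)$. The choice $p=1$ corresponds to Kubota's formula for intrinsic volumes, and $p=-1,-n$ correspond to the harmonic and affine quermassintegrals. For independent $X,Y$, we consider the inequalities
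$$V_{k,p}(X+Y)^{1/k}\ge V_{k,p}(X)^{1/k}+V_{k,p}(Y)^{1/k}, \tag{BM}$$
$$R_{k,p}(X+Y)\ge R_{k,p}(X)+R_{k,p}(Y). \tag{M}$$

Applying the EPI in each subspace gives (BM) for $p\le2/k$. In Section 2 we extend this to $p\le 2/\min(k,n-k)$, through a Bonnesen inequality that holds in all subspaces at once. In particular, the entropic surface area ($k=n-1$) satisfies (BM) for $p=1$ and $p=2$ in every dimension. For $V^c_{k,p}$ the range is optimal.

Section 3 contains our main result: **for $2\le k\le n-1$, inequality (M) holds if and only if $p=0$.** For $0<|p|\le2$ it follows that (M) holds exactly for $k\in\{1,n\}$, in contrast with $k\in\{1,2\}$ for convex bodies.

The failure is unbounded, but it can be slow. Let $c(K)$ be the best constant that can be put in front of the right-hand side of (M) when $X$ and $Y$ both have Fisher information times variance at most $K$. For $2\le k\le n-1$, $p\ge-1$, $p\ne0$ and large $K$, Theorems 9 and 11 give
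$$c_n(\log K)^{-4}\le c(K)\le(\log K)^{-\alpha},\qquad \alpha=\alpha(n,p)>0 .$$

In Section 4 we show that log-concavity does not restore (M) for $R^c_{k,2}$. Thus, for the functional $\sum_{|S|=k}e^{2h(X_S)}$, the first Marcus–Lopes inequality holds exactly for $k\in\{1,n-1,n\}$, and the second exactly for $k\in\{1,n\}$.

We know of no earlier study of (BM) and (M) beyond what follows directly from the EPI and [5]. Averages of entropies over subsets of a single vector appear in [3]. A different notion of intrinsic entropy, based on typical sets, is due to Jog and Anantharam [8].

Two of our tools are adapted from projection theory. Lemma 8 uses Kaufman's potential method [9], and its logarithm is the analogue of the one in Córdoba's Kakeya estimate [2]. See also Orponen [12] for an entropic Marstrand theorem. Lemma 10 is a variant of the digit constructions of Sawyer [13] and Keich [10]. Its use here was suggested by Falconer's sets with prescribed projections [4].

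**Notation.** All random vectors whose entropy we take have finite entropy and finite second moment. We write $P_E$ for orthogonal projection, $X_S=(X_i)_{i\in S}$, and $Z,Z'$ for standard Gaussian vectors independent of everything else. The Fisher information is $I(X)$, and
$$\kappa(X)=I(X)\,\mathbb E|X-\mathbb EX|^2\ge n^2.$$
For a positive function $\phi$ and a probability measure $\mu$, $\|\phi\|_{q,\mu}$ is the power mean of order $q$, the geometric mean if $q=0$. It is nondecreasing in $q$, and superadditive in $\phi$ when $q\le1$. The standard facts (A1)–(A4) are listed in the appendix.

## 2 Entropy inequalities

We start with the cases of (M) that are direct consequences of [5].

**Corollary 4.** *Inequality (M) holds, for both $R_{k,p}$ and $R^c_{k,p}$, in each of the following cases: $p=0$; $k=1$ and $p\le2$; $k=n$ and $p\ge-2$.*

*Proof.* In these cases the ratio is a power mean of $e^{2h(P_EX|P_FX)}$ over a uniformly chosen pair $F\subset E$ of dimensions $k-1$ and $k$. The orders are $0$, $p/2$ and $-p/2$ respectively, and each is at most $1$. Apply Theorem 2 with $j=1$. ∎

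In the next theorem, the point is that $\lambda$ does not depend on $E$.

**Theorem 5** (Simultaneous Bonnesen inequality). *Let $1\le k\le n-1$, $j=\min(k,n-k)$ and $w_E(X)=e^{\frac2jh(P_EX)}$. For independent $X,Y$ in $\mathbb R^n$ there is $\lambda\in(0,1)$ such that*
$$w_E(X+Y)\ge\lambda^{1-k/j}\,w_E(X)+(1-\lambda)^{1-k/j}\,w_E(Y)\qquad\text{for all }E\in G_{n,k}. \tag{1}$$

*Proof.* If $j=k$, this is the EPI. Assume $j=n-k<k$ and put $r=k/j>1$. For fixed $E$, the right-hand side of (1) is convex in $\lambda$ and tends to infinity at $0$ and $1$. So the set $J_E$ of those $\lambda$ for which (1) holds at $E$ is a compact subinterval of $(0,1)$, possibly empty.

Let $F\subset E$ have dimension $k-j$. Put $a=e^{2h(P_FX)/(k-j)}$ and $b=e^{2h(P_FY)/(k-j)}$. As in [5, Corollary 8], we combine Theorem 2 with the EPI in $F$, and obtain
$$w_E(X+Y)\ge(a+b)^{r-1}\Big(\frac{w_E(X)}{a^{r-1}}+\frac{w_E(Y)}{b^{r-1}}\Big).$$
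Hence $a/(a+b)\in J_E$, and this number depends only on $F$.

Any two $k$-dimensional subspaces contain a common subspace of dimension $2k-n=k-j$. The intervals $J_E$ therefore intersect pairwise. By Helly's theorem on the line, they have a common point. ∎

**Corollary 6.** *Let $1\le k\le n-1$ and $j=\min(k,n-k)$. If $p\le2/j$, then (BM) holds, and it remains true with any probability measure on $G_{n,k}$ in place of $\sigma_k$. If $p>2/j$, then (BM) fails for $V^c_{k,p}$.*

*Proof.* The power mean of $w_E(X)$ of order $pj/2\le1$ is $V_{k,p}(X)^{1/j}$. Put $x=V_{k,p}(X)^{1/k}$, $y=V_{k,p}(Y)^{1/k}$ and $r=k/j$. By (1) and the convexity of $t^r$,
$$V_{k,p}(X+Y)^{1/j}\ge\lambda\Big(\frac x\lambda\Big)^r+(1-\lambda)\Big(\frac y{1-\lambda}\Big)^r\ge(x+y)^r .$$
This proves the first assertion.

Now let $p>2/j$. Fix $k$-sets $S_1,S_2$ with $|S_1\cap S_2|=k-j$, and small $\delta,\varepsilon,\eta>0$. Let $G_i$ be a centred Gaussian vector with independent coordinates, of variance $1$ on $S_i$ and $\eta$ elsewhere. For every other $k$-set $S$, let $W^S$ be centred Gaussian with covariance $\mathrm{Id}-\frac{1-\delta}k\mathbf 1_S\mathbf 1_S^T$.

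Let $X$ have the law of each $W^S$ with probability $\varepsilon$, and that of $G_1$ with the remaining probability. Define $Y$ independently in the same way from $G_2$.

For $S\ne S_1,S_2$, the mixture $X+Y$ has a component of weight $\varepsilon^2$ whose marginal on $S$ degenerates as $\delta\to0$. By (A1), $h((X+Y)_S)\to-\infty$.

On $S_1$ and $S_2$, every component of $X$, $Y$ and $X+Y$ has covariance between $\min(\eta,1/k)\,\mathrm{Id}$ and $2\,\mathrm{Id}$. By (A1) again, as $\varepsilon\to0$ the entropies of these marginals tend to those of $G_1$, $G_2$ and $G_1+G_2$, uniformly in $\delta$.

Let $\delta\to0$, then $\varepsilon\to0$, then $\eta\to0$. With $v=\binom nk^{-1}(2\pi e)^{kp/2}$, we get
$$V^c_{k,p}(X)^{p/2},\ V^c_{k,p}(Y)^{p/2}\to v,\qquad V^c_{k,p}(X+Y)^{p/2}\to2\cdot2^{(k-j)p/2}\,v.$$
The ratio of the two sides of (BM) thus tends to $2^{(2/p-j)/k}<1$. ∎

**Remark 7.** Write $X=\sqrt\lambda X'$ and $Y=\sqrt{1-\lambda}\,Y'$. For $k=n-1$, inequality (1) becomes
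$$e^{2h(P_E(\sqrt\lambda X'+\sqrt{1-\lambda}Y'))}\ge\lambda e^{2h(P_EX')}+(1-\lambda)e^{2h(P_EY')}.$$
This is the linear inequality that [5, Corollary 8] derives from an equality of marginal entropies. A single rescaling makes it true in every hyperplane.

## 3 Fisher information bounds

### 3.1 Milman's inequality holds up to a logarithm

**Lemma 8.** *If $1\le k\le n-1$ and $\kappa(X)\le K$, then for every $E_0\in G_{n,k}$,*
$$e^{h(P_{E_0}X)}\int e^{-h(P_EX)}\,d\sigma_k(E)\le C_n\log K .$$

*Proof.* After translation and scaling, $\mathbb EX=0$, $I(X)=1$ and $\mathbb E|X|^2\le K$. Let $\tilde X=X+Z$. By (A3), $0\le h(P_E\tilde X)-h(P_EX)\le\frac12$ for all $E$, so it suffices to treat $\tilde X$.

The density $f_E$ of $P_E\tilde X$ satisfies $f_E(P_Ex)=(2\pi)^{-k/2}\,\mathbb Ee^{-|P_E(x-X)|^2/2}$. By (A4),
$$\Phi(x):=\int f_E(P_Ex)\,d\sigma_k\le C_n\mathbb E(1+|x-X|)^{-k}\le C_n\,u(P_{E_0}x),$$
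where $u(y)=\mathbb E(1+|y-P_{E_0}X|)^{-k}$.

Jensen's inequality gives
$$\exp\mathbb E\log\frac{f_E(P_E\tilde X)}{\Phi(\tilde X)}\le\mathbb E\frac{f_E(P_E\tilde X)}{\Phi(\tilde X)}.$$
The right-hand side integrates to $1$ over $E$. Hence
$$\int e^{-h(P_E\tilde X)}d\sigma_k\le C_n\exp\mathbb E\log u(P_{E_0}\tilde X).$$

The relative entropy of $P_{E_0}\tilde X$ with respect to the density proportional to $u(y)e^{-|y|^2/K}$ is nonnegative. Since $\mathbb E|\tilde X|^2\le2K$, this gives
$$h(P_{E_0}\tilde X)+\mathbb E\log u(P_{E_0}\tilde X)\le2+\log\int_{E_0}u(y)e^{-|y|^2/K}dy .$$
Finally, for any $y_0\in E_0$, splitting at $|y-y_0|=\sqrt K$ shows that
$$\int_{E_0}(1+|y-y_0|)^{-k}e^{-|y|^2/K}dy\le C_n\log K.$$
Taking $y_0=P_{E_0}X$ and averaging completes the proof. ∎

**Theorem 9.** *Let $2\le k\le n-1$ and $p\ge-1$. If $X,Y$ are independent and $\kappa(X),\kappa(Y)\le K$, then*
$$R_{k,p}(X+Y)\ge\frac{c_n}{(\log K)^4}\big(R_{k,p}(X)+R_{k,p}(Y)\big).$$

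*Proof.* By (A3), $\kappa(X+Y)\le2K$. Put $L=(C_n\log2K)^2$, and consider any of the vectors $X$, $Y$, $X+Y$. By Lemma 8, for $r=k-1,k$, the numbers $V_{r,p}$ with $p\ge-1$ all lie in $[V_{r,-1},LV_{r,-1}]$.

So $V_{r,p}/V_{r,0}$ lies in $[1,L]$ if $p\ge0$, and in $[1/L,1]$ if $p\le0$. In both cases $1/L\le R_{k,p}/R_{k,0}\le L$. Now apply Corollary 4 with $p=0$. ∎

### 3.2 A power of the logarithm is lost

We first build a planar vector whose projections have very small entropy on one arc of directions, and entropy bounded below on another.

Fix an integer $m\ge1$. Let $\delta=2^{-m}/m$ and $t_l=\min(l/m,1)$, and let $\omega_1,\omega_2,\dots$ be independent fair bits. Define
$$W=(W_1,W_2)=\sum_{l\ge1}\omega_l2^{-l}\,(2-3t_l,\;2-t_l)+\delta Z .$$

**Lemma 10.** *There is an absolute constant $C$ such that, for $(a,b)\ne(0,0)$:*

1. *if $|b|\le|a|$, then $h(aW_1+bW_2)\le\log(C|a|/m)$;*
2. *if $|b|\ge3|a|$, then $h(aW_1+bW_2)\ge\log(2|b|/3)$.*

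*Proof.* Put $g(t)=a(2-3t)+b(2-t)$. Up to its Gaussian term, $aW_1+bW_2$ equals $\sum_l\omega_l2^{-l}g(t_l)$.

In the first case, $g(0)g(1)=2(b^2-a^2)\le0$, so $g$ vanishes at some $t^*\in[0,1]$. Let $r=\lfloor mt^*\rfloor$. Since $|g'|\le4|a|$, we have $|g(t_l)|\le4|a|(l-r)/m$ for $l>r$.

The terms with $l>r$ therefore sum to at most $8|a|2^{-r}/m$ in absolute value. The Gaussian term has standard deviation at most $\sqrt2\,|a|2^{-r}/m$. The sum over $l\le r$ takes at most $2^r$ values. By (A1) and (A2), the entropy is at most $r\log2+\log(C|a|2^{-r}/m)$, as claimed.

In the second case we may assume $b>0$. Then $g$ is nonincreasing and $g(1)\ge2b/3$. The variable $U=\sum_l\omega_l2^{-l}$ is uniform on $[0,1]$, and summation by parts gives
$$\sum_l\omega_l2^{-l}g(t_l)=g(1)U+\sum_{l=1}^{m-1}\big(g(t_l)-g(t_{l+1})\big)2^{-l}\lfloor2^lU\rfloor .$$
The last sum is a nondecreasing function of $U$. So the left-hand side has density at most $1/g(1)$, and (A2) applies. ∎

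**Theorem 11.** *Let $2\le k\le n-1$ and $p\neq0$. There is $\alpha=\alpha(n,p)>0$ such that, for every sufficiently large $K$, there exist independent $X,Y$ in $\mathbb R^n$ with $\kappa(X),\kappa(Y)\le K$ and*
$$R_{k,p}(X+Y)\le(\log K)^{-\alpha}R_{k,p}(X).$$

The idea is to mix a small amount of $W$ into a Gaussian vector. This makes $V_{k,p}$ concentrate on subspaces almost orthogonal to $e_{k+1}$, while it barely affects $V_{k-1,p}$. Noise in the direction $e_{k+1}$ then increases the denominator of $R_{k,p}$ much more than the numerator.

*Proof.* Constants $C_n$ depend only on $n$, while $c,C$ may also depend on $p$. We fix $\varepsilon=\varepsilon(n,p)>0$, subject to finitely many smallness conditions that appear below. Put $q=p\varepsilon$, and fix an integer $d\ge(2+|p|)/|q|$. Let $M\ge3$ be a large integer, and take $m=M^d$ in the definition of $W$.

*Step 1: the vectors.* Set
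$$\xi=(W_1,MW_2)\ \text{ if }p<0,\qquad\xi=(W_2,MW_1/3)\ \text{ if }p>0,$$
and let $\phi(s)=h(\xi_1+s\xi_2)$. Put $w=e^{q\phi}$ if $p<0$, and $w=m^qe^{q\phi}$ if $p>0$. The function $w$ is locally bounded. In both cases Lemma 10 gives
$$w(s)\ge c\,m^{|q|}\ \ \text{ for }|s|\le1/M,\qquad w(s)\le C(M|s|)^{|q|}\ \ \text{ for }|s|\ge3/M. \tag{2}$$

For $1\le i\le k$, define $W^{(i)}\in\mathbb R^n$ from the following independent parts:

- its coordinates $i$ and $k+1$ are $\xi_1$ and $\xi_2$;
- its other coordinates of index at most $k$ are standard Gaussian;
- its coordinates of index greater than $k+1$ are $N(0,\delta^2)$.

Let $W^{(0)}$ be standard Gaussian in $\mathbb R^n$. Let $X$ be the mixture that gives weight $\varepsilon$ to each of $W^{(1)},\dots,W^{(k)}$ and weight $1-k\varepsilon$ to $W^{(0)}$. Independently, let
$$Y=Je_{k+1}+\delta Z',\qquad J\text{ uniform on }\{1,\dots,M\}.$$

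Each $W^{(i)}$, and also $Y$, has an independent Gaussian summand of covariance $\delta^2\mathrm{Id}$, and has second moment at most $C_nM^2$. By (A3), for large $M$,
$$\kappa(X),\kappa(Y)\le C_nM^2\delta^{-2}\le e^{3m}. \tag{3}$$

*Step 2: the effect of adding $Y$.* For a subspace $H$, put $t=|P_He_{k+1}|$ and $\tau(H)=1+Mt$. We claim that
$$\big|h(P_H(X+Y))-h(P_HX)-\log\tau(H)\big|\le k\varepsilon\log M+C_n. \tag{4}$$

By (A1), we may compute the increase in entropy on each component of $X$ and average, at a cost of $C_n$. By (A3), the summand $\delta Z'$ contributes at most $C_n$.

On the components $i\ge1$, the summand $Je_{k+1}$ contributes between $0$ and $\log M$. On $W^{(0)}$ it contributes $h(Z_1+tJ)-h(Z_1)$. The variable $Z_1+tJ$ has variance at most $1+M^2t^2$ and density at most $\min(1,2/(Mt))$. By (A2), this contribution is $\log\tau(H)+O(1)$. Since $0\le\log\tau\le\log2M$, (4) follows.

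Let $\mu_r$ be the probability measure on $G_{n,r}$ whose density with respect to $\sigma_r$ is proportional to $e^{p\,h(P_HX)}$. Then
$$\frac{V_{r,p}(X+Y)}{V_{r,p}(X)}=\big\|e^{h(P_H(X+Y))-h(P_HX)}\big\|_{p,\mu_r}^2 .$$
So (4) yields
$$\frac{R_{k,p}(X+Y)}{R_{k,p}(X)}\le CM^{4k\varepsilon}\left(\frac{\|\tau\|_{p,\mu_k}}{\|\tau\|_{p,\mu_{k-1}}}\right)^2. \tag{5}$$

*Step 3: the measure $\mu_{k-1}$ is spread out.* For $1\le i\le k$, use the chart of (A4) on $G_{n,k-1}$, with the identity block on the coordinates $\{1,\dots,k\}\setminus\{i\}$. Let $\Lambda_i(F)$ be the corresponding quantity $\Lambda$.

On those coordinates $W^{(i)}$ is standard Gaussian and independent of the rest. Hence (A1), (A2) and (A4) give
$$-k\log\Lambda_i(F)\le h(P_FW^{(i)})\le C_n\log M.$$
It follows that
$$|h(P_FX)|\le C_n+C_n\varepsilon\Big(\log M+\sum_i\log\Lambda_i(F)\Big).$$

Each $\Lambda_i^{1/2}$ is integrable. For small $\varepsilon$, Hölder's inequality therefore bounds the $L^2(\sigma_{k-1})$ norms of both functions $e^{\pm p\,h(P_FX)}$ by $CM^{1/16}$. Since $\int e^{ph}\ge(\int e^{-ph})^{-1}$, the density of $\mu_{k-1}$ has $L^2$ norm at most $CM^{1/8}$.

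As $k-1\ge1$, (A4) gives $\sigma_{k-1}(\tau\le M^{1/2})\le CM^{-1/2}$. By Cauchy–Schwarz, $\mu_{k-1}(\tau\le M^{1/2})\le CM^{-1/8}$. Using $\tau\ge1$, we conclude that
$$\|\tau\|_{p,\mu_{k-1}}\ge\|\tau\|_{-|p|,\mu_{k-1}}\ge\big(M^{-|p|/2}+CM^{-1/8}\big)^{-1/|p|}\ge cM^\beta, \tag{6}$$
where $\beta=\min\big(\frac12,\frac1{8|p|}\big)$.

*Step 4: the measure $\mu_k$ concentrates.* Write $E\in G_{n,k}$ as the row space of $B=[\,\mathrm{Id}_k\ \ A\,]$, as in (A4). Let $s=(s_1,\dots,s_k)$ be the first column of $A$.

The $i$-th coordinate of $BW^{(i)}$ is $\xi_1+s_i\xi_2$ plus an independent Gaussian variable of variance at most $\delta^2\|A\|^2$. By (A3), its entropy lies between $\phi(s_i)$ and $\phi(s_i)+\log\Lambda$.

Given this coordinate, the other $k-1$ coordinates have nonnegative entropy, because they contain an independent standard Gaussian summand. By (A2), their entropy is at most $C_n\log(M\Lambda)$. Together with (A4), this gives
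$$|h(P_EW^{(i)})-\phi(s_i)|\le C_n\log(M\Lambda).$$

By (A1), the density of $\mu_k$ in the chart is therefore proportional to
$$\rho(A)\,\theta(A)\prod_{i=1}^kw(s_i),\qquad\text{where}\quad c(M\Lambda)^{-\eta}\le\theta\le C(M\Lambda)^{\eta},\quad\eta=C_n|q|. \tag{7}$$
Take $\varepsilon$ so small that $\eta+k|q|\le\frac12$.

Let $Q=\{A:|s_i|\le3/M\text{ for all }i\}$ and $z=\int_{-3/M}^{3/M}w$. By (2) and the choice of $d$, we have $z\ge cM^{1+|p|}$. In particular, $z\ge1$ for large $M$. Restricting the other entries of $A$ to $[0,1]$ shows that the integral of (7) over $Q$ is at least $cM^{-1/2}z^k$.

Next fix a proper subset $S\subset\{1,\dots,k\}$, and consider the region where $|s_i|\le3/M$ exactly for $i\in S$. There, by (2), the function (7) is at most
$$CM^{1/2}\Lambda^{1/2}\rho(A)\prod_{i\in S}w(s_i).$$
By (A4), $\Lambda^{1/2}\rho$ is integrable and changes by a bounded factor under bounded shifts of $A$. Its marginal in the variables $(s_i)_{i\in S}$ is thus bounded on $[-1,1]^S$. The region consequently contributes at most $CM^{1/2}z^{|S|}\le CM^{1/2}z^{k-1}$.

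Summing over $S$, we obtain
$$\mu_k(Q^c)\le CM/z\le CM^{-|p|}.$$
Since $BB^T\ge\mathrm{Id}$, we have $|P_Ee_{k+1}|\le|Be_{k+1}|=|s|$. So $\tau\le C$ on $Q$, while $\tau\le2M$ everywhere. Hence
$$\|\tau\|_{p,\mu_k}\le\|\tau\|_{|p|,\mu_k}\le C. \tag{8}$$

*Step 5: conclusion.* Require also that $4k\varepsilon\le\beta$. Then (5), (6) and (8) give
$$R_{k,p}(X+Y)\le CM^{-\beta}R_{k,p}(X).$$
Given $K$, take the largest $M$ with $e^{3M^d}\le K$. By (3), the theorem follows with $\alpha=\beta/(2d)$. ∎

**Remark 12.**

1. Theorem 11 rules out (M) with any positive constant, and with any positive power of $R_{k,p}$ in place of $R_{k,p}$.
2. The vector $X$ is within total variation distance $k\varepsilon$ of a standard Gaussian, and $\varepsilon$ may be taken arbitrarily small, at the price of a smaller $\alpha$.
3. Since $\log\kappa(W)=O(m)$, Lemma 10 shows that the factor $\log K$ in Lemma 8 has the optimal order in the plane.

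## 4 A log-concave counterexample

Milman's question concerns convex bodies, so one may hope that (M) holds for log-concave vectors. For the coordinate functional with $p=2$, it does not. The obstruction is already present in dimension three.

**Lemma 13.** *Let $T_0,T_1,T_2$ be independent standard exponential variables, and let*
$$U_1=T_0+aT_1+aT_2,\qquad U_2=T_0+aT_1,\qquad U_3=T_0+aT_2 .$$
*If $a<1$ is sufficiently close to $1$, then*
$$D(a):=h(U_1)+h(U_2,U_3)-h(U_2)-h(U_1,U_2)>\log2 .$$

*Proof.* Put $g(a)=h(T_0+aT_1)$ and $g_2(a)=h(T_0+aT_1+aT_2)$. Since $U_1-U_2=aT_2$ is independent of $U_2$,
$$h(U_1,U_2)=g(a)+1+\log a.$$

The map $(x,y)\mapsto(x-y,\min(x,y))$ is a measure-preserving bijection of the plane. The variable $\min(T_1,T_2)$ has the law of $T_1/2$, and is independent of the Laplace variable $T_1-T_2$. Thus
$$h(U_2,U_3)=1+\log2a+g(a/2).$$
Combining the two formulas,
$$D(a)=\log2+g_2(a)+g(a/2)-2g(a).$$

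Let $\gamma$ be Euler's constant and $\psi$ the digamma function. The entropies of the Gamma laws give $g(1)=1+\gamma$ and $g_2(1)=\log2+2\gamma$.

The function $h(\sum a_iT_i)$ is symmetric in the $a_i>0$, and increases by $\log t$ when they are all multiplied by $t$. It is differentiable, since the logarithmic derivatives of the density in the $a_i$ grow at most linearly. Hence $g'(1)=\frac12$ and $g_2'(1)=\frac23$.

For $a<1$, the density of $T_0+aT_1$ is $e^{-x}(1-e^{-bx})/(1-a)$, with $b=(1-a)/a$. Expanding the logarithm and using partial fractions,
$$g(a)=\log(1-a)+1+a+\sum_{r\ge1}\frac1{r(1+rb)(1+arb)}=1+\gamma+\log(1-a)+\psi\Big(\frac1{1-a}\Big).$$
So $g(\frac12)=2-\log2$ and $g'(\frac12)=\frac{2\pi^2}3-6$. Altogether,
$$D(1)=\log2,\qquad D'(1)=\frac{\pi^2-10}3<0 ,$$
which proves the lemma. ∎

**Theorem 14.** *For every $2\le k\le n-1$ there is a log-concave random vector $X$ in $\mathbb R^n$ such that*
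$$R^c_{k,2}(X+\sqrt tZ)<R^c_{k,2}(X)\qquad\text{for all sufficiently small }t>0.$$

*Proof.* For a vector $U$, let $\pi_r(U)$ be the probability that $1\in S$, when an $r$-set $S$ is drawn with weight $e^{2h(U_S)}$.

For the log-concave vector of Lemma 13, the odds $\pi_r/(1-\pi_r)$ equal
$$\tfrac12e^{2h(U_1)-2h(U_2)}\quad\text{for }r=1,\qquad2e^{2h(U_1,U_2)-2h(U_2,U_3)}\quad\text{for }r=2.$$
Their quotient is $e^{2D(a)}/4>1$, so $\pi_1>\pi_2$.

Append independent Gaussian coordinates, $k-2$ of variance $L$ and $n-k-1$ of variance $1/L$. As $L\to\infty$, the new $\pi_{k-1}$ and $\pi_k$ tend to the old $\pi_1$ and $\pi_2$. Fix a large $L$ and add a small Gaussian vector. This gives $U$ in $\mathbb R^n$ with a smooth positive log-concave density $f$, with $I(U)<\infty$, and with $\pi_{k-1}(U)>\pi_k(U)$.

For $\theta>0$, let $X$ have the log-concave density proportional to $f(x)e^{-\theta(x_1-T)_+}$. For large $T$ this density is at most $2f$. As $T\to\infty$, dominated convergence gives $h(X_S)\to h(U_S)$ for all $S$, uniformly in $\theta$. Fix $T$ so that $\pi_{k-1}(X)-\pi_k(X)\ge c>0$ for every $\theta$.

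We now estimate the Fisher informations of the marginals. Write $f_S$ for the density of $U_S$.

If $1\notin S$, the score of $X_S$ is a conditional expectation of the $S$-components of $\nabla\log f(X)$. Hence $I(X_S)\le2I(U)$.

If $1\in S$, the score is $\nabla\log f_S(X_S)-\theta\mathbf 1_{\{X_1>T\}}e_1$. Conditionally on the first coordinate, $X$ and $U$ have the same law, so $\mathbb E[\partial_1\log f_S(X_S)\,|\,X_1]=(\log f_1)'(X_1)$. The terms of $I(X_S)$ that involve $\theta$ explicitly are therefore the same as those of $I(X_1)$. It follows that $|I(X_S)-I(X_1)|\le2I(U)$.

Finally, $\theta^2\,\mathbb P(X_1>T)$ has order $\theta$ as $\theta\to\infty$. Thus $I(X_1)$ is finite and tends to infinity with $\theta$.

By de Bruijn's identity (A3),
$$\frac d{dt}\Big|_{t=0^+}\log R^c_{k,2}(X+\sqrt tZ)\le\big(\pi_k(X)-\pi_{k-1}(X)\big)I(X_1)+4I(U).$$
The right-hand side is negative for large $\theta$. ∎

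**Remark 15.**

1. In terms of mutual information, Lemma 13 says that $e^{-I(U_2;U_3)}>e^{-I(U_2;U_1)}+e^{-I(U_1;U_3)}$. For jointly Gaussian variables, $e^{-I}$ is the sine of the angle between them, and it satisfies the triangle inequality.
2. Three questions are not settled here. The exponents in Theorems 9 and 11 do not match. For the Haar measure, we do not know whether (BM) holds when $2/\min(k,n-k)<p\le2$. We also do not know whether (M) holds for the Haar measure and log-concave vectors when $p=1$ or $p=2$.

## Appendix: Standard facts

See [3] for (A1)–(A3), and [7, Chapter 4] for the matrix distribution in (A4). The map $E\mapsto h(P_EX)$ is upper semicontinuous, hence measurable. It is bounded, by (A2) and the inequality $h(X)\le h(P_EX)+h(P_{E^\perp}X)$.

**(A1)** If $L$ takes finitely many values, then $h(X|L)\le h(X)\le h(X|L)+H(L)$. Adding an independent vector never decreases entropy. Adding one that takes $M$ values increases entropy by at most $\log M$.

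**(A2)** If $X$ has density $f$, then
$$-\log\sup f\le h(X)\le\tfrac12\log\det\big(2\pi e\,\mathrm{Cov}(X)\big).$$

**(A3)** Fisher information is convex in the density. It does not increase under orthogonal projection, or under addition of an independent vector.

The function $t\mapsto h(X+\sqrt tZ)$ is continuous on $[0,\infty)$, and de Bruijn's identity states that
$$\frac d{dt}h(X+\sqrt tZ)=\tfrac12I(X+\sqrt tZ).$$
This holds for $t>0$, and also at $t=0^+$ when $I(X)<\infty$.

Consequently, if $X\in\mathbb R^r$ has an independent Gaussian summand of covariance $\delta^2\mathrm{Id}$, then
$$I(X)\le r/\delta^2,\qquad h(X+t\delta Z)\le h(X)+\tfrac r2\log(1+t^2).$$

**(A4)** Let $1\le r\le n-1$, and let $E$ have law $\sigma_r$. For a unit vector $u$, the variable $|P_Eu|^2$ has the $\mathrm{Beta}(\frac r2,\frac{n-r}2)$ law. Hence
$$\sigma_r(|P_Eu|\le t)\le C_nt^r,\qquad\int e^{-|P_Ez|^2/2}d\sigma_r\le C_n(1+|z|)^{-r}.$$

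Almost surely, $E$ is the row space of a unique matrix $B=[\,\mathrm{Id}_r\ \ A\,]$. The matrix $A$ has density $\rho(A)$ proportional to $\det(\mathrm{Id}+AA^T)^{-n/2}$, and each of its entries is a standard Cauchy variable. Put $\Lambda=1+\|A\|$, using the Hilbert–Schmidt norm. Then $\Lambda^{1/2}$ is integrable, and
$$0\le h(BX)-h(P_EX)=\tfrac12\log\det(BB^T)\le r\log\Lambda .$$

A bounded shift of $A$ multiplies $B$ on the right by a bounded matrix with bounded inverse. It therefore changes $\rho$ and $\Lambda$ by bounded factors.
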